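# Dilated SVRG for Sum-of-Non-Convex Objectives with Few Negative Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known rates for minimizing a convex average of $n$ non-convex functions depend on how negative the curvature of a summand can be. They ignore how many directions carry that curvature. We show that this number matters, and that an algorithm can exploit it without being told the directions.

More precisely, suppose that the condition number is $\kappa$ and each $L$-smooth summand becomes convex after adding an unknown quadratic of rank $r$ and norm at most $L$. We improve the gradient complexity from $\widetilde O(n+n^{3/4}\sqrt\kappa)$ to $\widetilde O(n+\sqrt{n\kappa}+n^{4/5}r^{1/5}\kappa^{2/5})$. For large $\kappa$ this is the optimal rate for *convex* summands. The bound is dimension-free and needs no continuity of Hessians. It follows from a general theorem in which lower smoothness is a matrix, and we prove that this theorem is tight up to logarithmic factors.

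## 1 Introduction

A complexity bound can only reflect what its parameters measure. When one number summarizes a whole Hessian, a function that curves downward along a single line is charged as much as one that curves downward in every direction. This paper asks whether that charge is necessary.

Consider the composite problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}=f(x)+\Psi(x)\stackrel{\rm def}=\frac1n\sum_{i=1}^nf_i(x)+\Psi(x)\Big\}.\tag{1.1}$$

Here $f$ is convex, $\Psi$ is a known convex function, and $F$ is $\sigma$-strongly convex. The summands $f_i$ are smooth but need not be convex.

**Background of SVRG.** The SVRG method [10] keeps a snapshot $w$ and estimates $\nabla f(x)$ by $\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)$. Allen-Zhu and Yuan [3] analyzed it when the Hessians of the summands have eigenvalues in $[-l,L]$. They found that non-convexity enters through the quantity $Ll/\sigma^2$. With acceleration, the best known gradient complexity is [2]

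$$\widetilde O\Big(n+\sqrt{nL/\sigma}+n^{3/4}\big(Ll/\sigma^2\big)^{1/4}\Big).\tag{1.2}$$

The first two terms are the optimal rate for convex summands [1, 19]. When $l\approx L$, the third exceeds the second by a factor $n^{1/4}$, however small $\sigma$ is.

**Examples.** In many sum-of-non-convex problems the negative curvature occupies few directions.

- In the PCA example of [3, 6], $f_i(x)=\frac12x^T(\mu I-a_ia_i^T)x$ has at most one negative eigenvalue.
- A convex loss plus a non-convex function of $r$ linear features is non-convex only through those features.
- In a Newton subproblem, each sample Hessian may have high rank but few negative eigenvalues. The eigenvectors are not given, since the Hessian is accessed through products with vectors.

**Matrix Lower Smoothness.** We replace the scalar $l$ by a positive semidefinite matrix $M_i$ for each summand (Definition 3.1), and replace $Ll$ by

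$$W\stackrel{\rm def}=\frac1n\sum_{i=1}^n\big(LM_i+M_i^2\big).\tag{1.3}$$

We propose a method, $\mathtt{SVRG}^{\mathtt{dil}}$, with gradient complexity

$$\widetilde O\Big(n+\sqrt{nL/\sigma}+\min\Big\{n^{3/4}\big(\|W\|/\sigma^2\big)^{1/4},\ n^{4/5}\big(\operatorname{tr}W/\sigma^2\big)^{1/5}\Big\}\Big).\tag{1.4}$$

The method is given neither $L$ nor the matrices. It also recovers (1.2), up to logarithmic factors.

In the rank-$r$ setting of the abstract, $\operatorname{tr}W\le3rL^2$. Write $\kappa=L/\sigma$. Then (1.4) improves the non-convexity term of (1.2) once $\kappa\gg r^2\sqrt n$, and it equals the convex rate $\widetilde O(\sqrt{n\kappa})$ once $\kappa\ge r^2n^3$. Without strong convexity, the cost of non-convexity becomes an $\varepsilon^{-2/5}$ term next to the usual $\varepsilon^{-1/2}$.

**Optimality.** We prove that the last term of (1.4) is necessary whenever it dominates and is smaller than the cost $n\sqrt{L/\sigma}$ of full accelerated gradient descent. The lower bound holds for randomized algorithms whose queries have a dimension-independent norm bound.

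Two limitations should be noted. First, we count oracle calls. Our method also performs matrix operations and computes centroids, so we claim no improvement in running time, for PCA or otherwise. Second, the matrices $M_i$ in our hard instance have very unequal norms. Under the extra assumption $\|M_i\|\le L$, we do not know whether the exponent $1/5$ is optimal.

**Roadmap.** Sections 2 and 3 cover related work and notation. Section 4 presents the inner loop, Section 5 the full method, and Section 6 the lower bound. The main proofs are in the appendix.

## 2 Other Related Work

Variance reduction for sums of non-convex functions began with [6, 17]. Zhou and Gu [20] proved that $n^{3/4}\sqrt\kappa$ is necessary under average smoothness. Our lower bound assigns the links of a chain to randomly chosen summands. That device is used for other finite-sum problems in [16, 21]. The flat zone that protects each link comes from [19].

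Spectral decay is classically exploited for quadratic objectives, by conjugate gradients and by preconditioned SVRG [8]. The extensions beyond quadratics in [13], and the online Hessian learning of [9], assume a Lipschitz Hessian. We assume instead that fixed, unknown matrices dominate the non-convex parts. The Hessians may be discontinuous, and the spectrum of $\nabla^2f$ need not decay.

Several of our tools are borrowed. Space dilation is due to Shor [18]. Our test for an inexact proximal step is the relative-error criterion used by Monteiro and Svaiter [15]. The choice between a descent step and a cut resembles accelerated level methods [11], and centers of localization sets are combined with gradient steps in [4]. Centroid rules for learning with a margin appear in [7], and our change of measure is the PAC-Bayes margin argument of [12].

Our contribution is to let dilation remove the unknown variance of SVRG, and to show that the centroid rule pays for this only through a log-determinant.

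## 3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_B^2=v^TBv$. For $W\succeq0$, the sum of its $k$ largest eigenvalues is denoted by $\|W\|_{(k)}$, so that

$$\|W\|_{(k)}\le\min\{k\|W\|,\operatorname{tr}W\}.$$

The function $\Psi$ is proper, closed and convex, and $x^*$ minimizes $F$. An oracle call returns $(f_i(x),\nabla f_i(x))$ for a chosen $i$ and $x$. The *gradient complexity* is the number of calls.

**Definition 3.1.** Let $M\succeq0$. A function is *$(L,M)$-smooth* if it can be written as $\phi+h$, where $\phi$ is convex and $L$-smooth, and

$$\|\nabla h(x)-\nabla h(y)\|\le\|M(x-y)\|\qquad\forall x,y\in\mathbb R^d .$$

Throughout, each $f_i$ is $(L,M_i)$-smooth and $W$ is given by (1.3). The decompositions are not available to the algorithm. The definition covers the following cases.

- If $f_i$ is $L$-smooth and $f_i+\frac12\|\cdot\|_M^2$ is convex with $\|M\|\le L$, then $f_i$ is $(2L,M)$-smooth. This is the setting of the abstract.
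- If $h(x)=\psi(\Pi x)$, with $\Pi$ an orthogonal projection and $\psi$ an $l$-smooth function, one can take $M=l\Pi$.
- For a quadratic, one can take $M$ to be the negative part of its Hessian.

## 4 $\mathtt{SVRG}^{\mathtt{dil}}$ I: One Proximal Step

We begin with a matrix counterpart of the variance bound in Lemma 5.2 of [3].

**Lemma 4.1.** *For all $x,y$, writing $v=x-y$,*

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le8L\Big(f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\Big)+2\|v\|_W^2,\tag{4.1}$$

$$f(x)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac L2\|v\|^2+\tfrac12\|v\|\,\|v\|_W.\tag{4.2}$$

The matrix $W$ acts here on the displacement $v$, which the algorithm observes. Our upper bounds use Definition 3.1 only through this lemma.

Call a positive integer $k$ *admissible* if

$$L\le n\sigma k^2\qquad\text{and}\qquad\|W\|_{(k)}\le n\sigma^2k^5.\tag{4.3}$$

Up to logarithmic factors, $k$ will be the number of passes over the data. Put $\lambda=\sigma k^2$. For the analysis only, let $Z$ be the positive part of the matrix $(W-n\lambda^2I)/(n\lambda)$. If $k$ is admissible, the $k$-th eigenvalue of $W$ is at most $n\lambda^2$, and so

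$$W\preceq n\lambda(\lambda I+Z),\qquad\operatorname{tr}Z\le\lambda k.\tag{4.4}$$

Given a center $y$ and a metric $B\succeq\lambda I$, the inner loop minimizes

$$P(u)=f(u)+\Psi_y(u),\qquad\text{where }\ \Psi_y(u)=\Psi(u)+\tfrac12\|u-y\|_B^2.$$

Let $\beta=2n+k$, and denote a full proximal gradient step by

$$\mathcal G(u)=\arg\min_p\Big\{\langle\nabla f(u),p\rangle+\Psi_y(p)+\tfrac\beta2\|p-u\|_B^2\Big\}.$$

Algorithm 1 runs SVRG inside shrinking balls and records the directions in which it moves.

---

**Algorithm 1** $\mathtt{Prox}(y,B,k)$

1. Set $\eta=1/(400n)$, $m=10^4n$ and $S=\lceil\log_2(40\beta^2)\rceil$.
2. Set $w_0=\mathcal G(y)$. If $w_0=y$, return $(y,0,0)$.
3. For $s=1,\dots,S$:
   - Set $r_s=20\beta\,2^{-s}\|w_0-y\|_B$ and $u_0=w_{s-1}$, and compute $\nabla f(u_0)$.
   - For $t=0,\dots,m-1$, draw $i\in[n]$ uniformly and set
   $$\xi_t=\nabla f_i(u_t)-\nabla f_i(u_0)+\nabla f(u_0),$$
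   $$u_{t+1}=\arg\min_{\|u-u_0\|_B\le r_s}\Big\{\langle\xi_t,u\rangle+\Psi_y(u)+\tfrac1{2\eta}\|u-u_t\|_B^2\Big\}.$$
   - Set $w_s=\frac1m\sum_{t=1}^mu_t$ and $C_s=\frac1{mr_s^2}\sum_{t=1}^m(u_t-u_0)(u_t-u_0)^T$.
4. Set $p=\mathcal G(w_S)$ and $g=\nabla f(p)-\nabla f(w_S)-\beta B(p-w_S)-B(p-y)$.
5. Return $(p,g,C)$, where $C=\frac1S\sum_{s=1}^SC_s$.

---

We *accept* the output if

$$\langle g,y-p\rangle\ge\tfrac12\|g\|_{B^{-1}}^2,\tag{4.5}$$

and *reject* it otherwise.

**Theorem 4.2.** *Let $k$ be admissible and $B\succeq\lambda I$. Algorithm 1 makes $O(nS)$ oracle calls. Its output always satisfies $g\in\partial F(p)$, $C\succeq0$ and $\operatorname{tr}(BC)\le1$. Moreover,*

$$\Pr[\text{reject}]\le0.02+32S\cdot\mathbb E[\operatorname{tr}(ZC)].$$

The step length may be far too large for the worst directions, so the inner loop can fail. The theorem says that failure is likely only if the iterates move where $Z$ is large. The proof is in Appendix A.

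## 5 $\mathtt{SVRG}^{\mathtt{dil}}$ II: Dilation and Centroid Momentum

After every inner loop, we enlarge the metric along the recorded directions. The momentum point is the centroid of a Gaussian measure restricted to the cuts found so far.

---

**Algorithm 2** $\mathtt{SVRG}^{\mathtt{dil}}(x_0,\Delta,\sigma,k)$

1. Set $T=\lceil c\,k\log(2nk)\rceil$, for a large absolute constant $c$.
2. Let $\gamma=\mathcal N(x_0,\tau^2I)$, where $\tau^2=\Delta/(4\sigma k\log(2T))$.
3. Initialize $x=x_0$, $B=\lambda I$ and $\mathcal K=\mathbb R^d$.
4. Repeat $T$ times:
   - Let $z$ be the mean of $\gamma$ conditioned on $\mathcal K$, and let $y=(1-\frac1k)x+\frac1kz$.
   - Compute $(p,g,C)=\mathtt{Prox}(y,B,k)$.
   - *Descent.* If the output is accepted and $F(p)\le F(x)-\frac\Delta{4k}$, set $x\leftarrow p$.
   - *Cut.* If it is accepted but gives no descent, set $\mathcal K\leftarrow\mathcal K\cap\{u:\langle g,u-z\rangle\le0\}$.
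   - *Dilation.* In every case, set $B\leftarrow(B^{-1}-C/20)^{-1}$.
5. Return $x$.

---

**Theorem 5.1.** *Let $k$ be admissible and $F(x_0)-F(x^*)\le\Delta$. Algorithm 2 makes $O(nk\log^2(2nk))$ oracle calls. Its output always satisfies $F(x)\le F(x_0)$, and*

$$\Pr\big[F(x)-F(x^*)\le\Delta/2\big]\ge7/8.$$

*Consequently, let $0<\varepsilon<\Delta$, $0<\alpha<1$ and $J=\lceil\log_2(\Delta/\varepsilon)\rceil$. Restarting the method gives an $\varepsilon$-minimizer with probability at least $1-\alpha$, in gradient complexity*

$$O\big(nk\log^2(2nk)\cdot J\log(2J/\alpha)\big).$$

The smallest admissible $k$ gives (1.4). Every larger integer is also admissible, because $\|W\|_{(k)}/k$ is non-increasing. One may therefore try $k=1,2,4,\dots$ and keep the best point, at a constant-factor cost. No knowledge of $L$ or $W$ is needed.

**High-Level Techniques.** The proof tracks two quantities.

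- The first is $\operatorname{tr}(ZB^{-1})$. It starts at no more than $k$, and each dilation lowers it by exactly $\operatorname{tr}(ZC)/20$. By Theorem 4.2, few rounds are rejected.
- The second is $\log\det(B/\lambda)$, which grows by a small constant per round. A usual momentum analysis would pay for the distance to $x^*$ in the final metric, which may be exponentially large. The centroid rule pays only for the Euclidean distance and this log-determinant.

The proof is in Appendix B.

### 5.1 Additional Consequences

**Non-Strongly Convex Objectives.** Suppose that $F$ is only convex and $\|x_0-x^*\|^2\le\Theta$. Adding $\frac\varepsilon{2\Theta}\|x-x_0\|^2$ to $\Psi$ and solving to accuracy $\varepsilon/2$ gives gradient complexity

$$\widetilde O\Big(n+\sqrt{nL\Theta/\varepsilon}+n^{4/5}(\operatorname{tr}W)^{1/5}(\Theta/\varepsilon)^{2/5}\Big).$$

**Scalar Lower Smoothness.** Let each $f_i$ be $L$-upper and $l$-lower smooth, as in [3]. If $l\le L$, then $f_i$ is $(L+l,lI)$-smooth and $W\preceq3Ll\,I$.

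If $l\ge L$, apply co-coercivity to the convex $(L+l)$-smooth functions $\frac L2\|\cdot\|^2-f_i$ and average. This bounds the left side of (4.1) by $(2L(L+l)+2L^2)\|v\|^2$. So Lemma 4.1 holds with $W=3Ll\,I$. In both cases Theorem 5.1 recovers (1.2).

## 6 A Matching Lower Bound

In this section an algorithm may be randomized and adaptive, and need not stay in the span of past gradients. As in [19], its queries and output lie in a ball $\|x\|\le R$. The radius $R$ is arbitrary, but it is fixed before the dimension.[^1]

**Theorem 6.1.** *Let $n\ge2$ and $k\ge16$ be integers, and let $\sigma k^2\le L\le n\sigma k^2$. For every $R$ there are a dimension $d$ and a distribution over instances of (1.1), with $\Psi=0$, such that:*

1. *$f$ is $\sigma$-strongly convex;*
2. *each $f_i$ is $L$-upper smooth and $(L,M_i)$-smooth, with $\operatorname{rank}M_i\le\lceil k/n\rceil$;*
3. *$\|W\|\le n\sigma^2k^4$ and $\operatorname{tr}W\le n\sigma^2k^5$;*
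4. *the output $x$ of any algorithm making at most $nk/400$ calls satisfies, with probability at least $1/4$,*
$$F(x)-F(x^*)\ge\tfrac12\big(F(0)-F(x^*)\big).$$

For $k\le n$, each summand needs only one negative direction. The proof is in Appendix C.

The restrictions on $k$ lose nothing. The terms $n$ and $\sqrt{nL/\sigma}$ are already necessary for convex summands, at inverse-polynomial relative accuracy [19]. At the other end, accelerated gradient descent needs only $\widetilde O(n\sqrt{L/\sigma})$ calls when $f$ is $L$-smooth.

Thus, for $L$-upper smooth summands with $\operatorname{tr}W\le V$, the dimension-free gradient complexity at inverse-polynomial relative accuracy is

$$\widetilde\Theta\Big(n+\sqrt{nL/\sigma}+\min\Big\{n\sqrt{L/\sigma},\ n^{4/5}\big(V/\sigma^2\big)^{1/5}\Big\}\Big).$$

[^1]: Algorithm 2 has this property when $\Psi=0$. By Fact B.1, $\gamma(\mathcal K)\ge e^{-T}$, which gives $\|z-x_0\|\le\tau\sqrt{2T}$. All other moves are controlled by gradient norms and the radii $r_s$.

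# Appendix

## A Convergence Analysis for Section 4

*Proof of Lemma 4.1.* Write $f_i=\phi_i+h_i$ as in Definition 3.1. We first show that $h_i+\frac12\|\cdot\|_{M_i}^2$ is convex. A mollification of $h_i$ obeys the same gradient inequality, so its Hessian $H$ satisfies $H^2\preceq M_i^2$. The matrix square root is operator monotone, hence $-H\preceq|H|\preceq M_i$. Convexity passes to the limit.

Let $z=(x+y)/2$, and write $\mathcal J(\phi)=\phi(x)+\phi(y)-2\phi(z)$. The convexity just shown gives $\mathcal J(h_i)\ge-\frac14\|v\|_{M_i}^2$.

A convex $L$-smooth function satisfies [5, Lemma 3.5]

$$\|\nabla\phi(x)-\nabla\phi(z)\|^2\le2L\big(\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle\big).$$

Apply this at $x$ and at $y$. The linear terms cancel, and we obtain

$$\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2\le4L\,\mathcal J(\phi_i)\le4L\,\mathcal J(f_i)+L\|v\|_{M_i}^2.$$

Therefore

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le8L\,\mathcal J(f_i)+2L\|v\|_{M_i}^2+2\|M_iv\|^2,$$

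and averaging gives (4.1).

For (4.2), integrate the gradient along the segment from $y$ to $x$. The first-order remainder of $f_i$ is at most $\frac L2\|v\|^2+\frac12\|v\|\|M_iv\|$. Finally, $\frac1n\sum_i\|M_iv\|\le\|v\|_W$. ∎

Now fix an admissible $k$, a center $y$ and a metric $B\succeq\lambda I$. Let $u^*$ minimize $P$, and put $\delta(u)=P(u)-P(u^*)$. Since $P$ is 1-strongly convex in the $B$-norm, $\delta(u)\ge\frac12\|u-u^*\|_B^2$.

Insert into (4.2) the inequality

$$\tfrac12\|v\|\|v\|_W\le\tfrac{n\lambda}4\|v\|^2+\tfrac1{4n\lambda}\|v\|_W^2 .$$

Using $L\le n\lambda$ and (4.4), we get

$$f(u+v)\le f(u)+\langle\nabla f(u),v\rangle+n\|v\|_B^2+\tfrac14\|v\|_Z^2.\tag{A.1}$$

Since $Z\preceq kB$, the function $f$ is in particular $\beta$-smooth in the $B$-norm.

**Lemma A.1.** *The map $\mathcal G$ is non-expansive in the $B$-norm and fixes $u^*$. Let $p=\mathcal G(u)$ and $e=\nabla f(p)-\nabla f(u)-\beta B(p-u)$. Then $e\in\partial P(p)$, and*

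$$\|e\|_{B^{-1}}^2\le\beta^2\|p-u\|_B^2\le2\beta\,\delta(u),\qquad\delta(p)\le\tfrac12\|e\|_{B^{-1}}^2,\qquad\|p-u^*\|_B\le\|e\|_{B^{-1}}.$$

*Proof.* The optimality condition for $p$ gives $e\in\partial P(p)$, and it shows that $\mathcal G(u^*)=u^*$.

The function $\frac\beta2\|\cdot\|_B^2-f$ is convex and $\beta$-smooth in the $B$-norm, so its gradient is $\beta$-Lipschitz. This gives the first inequality. It also shows that $u\mapsto u-B^{-1}\nabla f(u)/\beta$ is non-expansive, and $\mathcal G$ is this map followed by a proximal map.

The second inequality follows from the usual descent estimate $P(p)\le P(u)-\frac\beta2\|p-u\|_B^2$. The last two follow from the strong convexity of $P$. ∎

The next lemma analyzes one epoch.

**Lemma A.2.** *Condition on the history before epoch $s$. If $\delta(w_{s-1})\le r_s^2/2$, then*

$$\mathbb E[\delta(w_s)]\le\tfrac18\delta(w_{s-1})+2r_s^2\,\mathbb E[\operatorname{tr}(ZC_s)].$$

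*Proof.* Write

$$\delta_t=\delta(u_t),\qquad v_t=u_t-u_0,\qquad d_t=u_{t+1}-u_t,\qquad\zeta_t=\nabla f(u_t)-\xi_t,$$

and $D_t=\frac1{2\eta}\|u_t-u^*\|_B^2$. By assumption $u^*$ lies in the ball used in this epoch. The optimality of $u_{t+1}$ therefore gives

$$\langle\xi_t,u_{t+1}-u^*\rangle+\Psi_y(u_{t+1})-\Psi_y(u^*)\le D_t-D_{t+1}-\tfrac1{2\eta}\|d_t\|_B^2.$$

It follows that

$$\begin{aligned}
\delta_{t+1}&\overset{①}\le\langle\zeta_t,u_t-u^*\rangle+\langle\zeta_t,d_t\rangle-\big(\tfrac1{2\eta}-n\big)\|d_t\|_B^2+\tfrac14\|d_t\|_Z^2+D_t-D_{t+1}\\
&\overset{②}\le\langle\zeta_t,u_t-u^*\rangle+\eta\|\zeta_t\|_{B^{-1}}^2+\tfrac12\big(\|v_t\|_Z^2+\|v_{t+1}\|_Z^2\big)+D_t-D_{t+1}.
\end{aligned}\tag{A.2}$$

Here ① uses (A.1) and the convexity of $f$. Step ② uses $n\le\frac1{4\eta}$, Young's inequality, and $d_t=v_{t+1}-v_t$.

Given $u_t$, the vector $\zeta_t$ has mean zero. Because $\Psi_y$ is convex,

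$$f(u_t)+f(u_0)-2f\big(\tfrac{u_t+u_0}2\big)\le\delta_t+\delta_0.$$

We also have $\|v_t\|_B^2\le4(\delta_t+\delta_0)$. So (4.1), (4.4) and $B\succeq\lambda I$ give

$$\mathbb E\big[\|\zeta_t\|_{B^{-1}}^2\,\big|\,u_t\big]\le16n(\delta_t+\delta_0)+2n\|v_t\|_Z^2.$$

Sum (A.2) over $t$, using $\eta=1/(400n)$, $v_0=0$ and $D_0\le\delta_0/\eta$. The result is

$$\frac{24}{25}\sum_{t=1}^m\mathbb E\,\delta_t\le\Big(\frac{m+1}{25}+400n\Big)\delta_0+\frac{201}{200}\sum_{t=1}^m\mathbb E\|v_t\|_Z^2.$$

The last sum equals $mr_s^2\,\mathbb E\operatorname{tr}(ZC_s)$. Divide by $24m/25$, recall that $m=10^4n$, and use the convexity of $P$. ∎

*Proof of Theorem 4.2.* The number of calls is immediate. If $w_0=y$, Lemma A.1 gives $0\in\partial P(y)=\partial F(y)$, and the output is accepted. So assume $b=\|w_0-y\|_B>0$.

The ball constraints give $\operatorname{tr}(BC_s)\le1$ for every $s$. By Lemma A.1, the vector $e=g+B(p-y)$ belongs to $\partial P(p)$. Hence $g\in\partial F(p)$.

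Let $\mathcal E_s$ be the event that $\delta(w_j)\le r_{j+1}^2/2$ for all $0\le j\le s$, where $r_{S+1}=r_S/2$. Let $\mathcal E_{-1}$ be the sure event, and define

$$a_s=\mathbb E\big[\mathbf 1_{\mathcal E_{s-1}}\delta(w_s)\big]\big/r_{s+1}^2.$$

Lemma A.1 gives $\delta(w_0)\le\beta^2b^2/2$, so $a_0\le1/200$. Lemma A.2 gives

$$a_s\le\tfrac12a_{s-1}+8\,\mathbb E\operatorname{tr}(ZC_s).$$

Apply Markov's inequality at the first index where $\mathcal E_s$ fails, and sum this recursion. We obtain

$$\Pr[\mathcal E_S\text{ fails}]\le2\sum_{s=0}^Sa_s\le4a_0+32\sum_{s=1}^S\mathbb E\operatorname{tr}(ZC_s)\le0.02+32S\,\mathbb E\operatorname{tr}(ZC).$$

It remains to show that $\mathcal E_S$ implies acceptance. Put $D=\|y-u^*\|_B$. Since $\mathcal G$ is non-expansive and fixes $u^*$, we have $b\le2D$. The choice of $S$ gives $r_{S+1}\le b/(4\beta)$. On $\mathcal E_S$, Lemma A.1 therefore yields

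$$\|p-u^*\|_B\le\|e\|_{B^{-1}}\le\sqrt\beta\,r_{S+1}\le D/2.$$

Thus

$$\|p-y\|_B\ge D/2\ge\|g+B(p-y)\|_{B^{-1}}.$$

Squaring and expanding gives (4.5). ∎

## B Convergence Analysis for Section 5

We use Grünbaum's inequality for log-concave measures.

**Fact B.1** ([14, Lemma 5.12]). *Under a log-concave probability density on $\mathbb R^d$, every halfspace containing the mean has probability at least $1/e$.*

A cut with $g\ne0$ thus keeps a fraction between $1/e$ and $1-1/e$ of $\gamma(\mathcal K)$. In particular, the centroid is always defined.

Let $B_t$ and $C_t$ be the matrices of round $t$, so that $B_1=\lambda I$.

**Lemma B.2.** *The matrices $B_t$ are positive definite and non-decreasing, and*

$$\log\det(B_{T+1}/\lambda)\le0.052\,T.$$

*The expected number of rejected rounds is at most $0.02\,T+640Sk$.*

*Proof.* The matrix $A_t=B_t^{1/2}C_tB_t^{1/2}$ is positive semidefinite with trace at most 1, and

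$$B_{t+1}^{-1}=B_t^{-1/2}(I-A_t/20)B_t^{-1/2}.$$

Hence $0\prec B_{t+1}^{-1}\preceq B_t^{-1}$. Moreover $\det(I-A_t/20)\ge19/20$, which proves the determinant bound.

Next, telescoping and (4.4) give

$$\sum_{t=1}^T\operatorname{tr}(ZC_t)=20\operatorname{tr}\big(Z(B_1^{-1}-B_{T+1}^{-1})\big)\le20k.$$

Apply Theorem 4.2 conditionally in each round, and sum over the rounds. ∎

**Lemma B.3.** *In any run whose output has error greater than $\Delta/2$, the number $N$ of cuts satisfies*

$$N\le18k\log(2T)+0.12\,T+4.$$

*Proof.* The argument is deterministic, so fix such a run. Since $F(x)$ never increases, $F(x)-F(x^*)>\Delta/2$ in every round.

We first show that every cut keeps $x^*$ with a margin. Consider a cut in round $t$. Since $g\in\partial F(p)$,

$$F(p)\le\big(1-\tfrac1k\big)F(x)+\tfrac1kF(x^*)+\langle g,p-y\rangle+\tfrac1k\langle g,z-x^*\rangle.$$

Combine this with (4.5) and with $F(p)>F(x)-\frac\Delta{4k}$. We get

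$$\langle g,z-x^*\rangle\ge\frac\Delta4+\frac k2\|g\|_{B_t^{-1}}^2\ge\sqrt{\frac{k\Delta}2}\,\|g\|_{B_t^{-1}}.\tag{B.1}$$

In particular $g\neq0$. By Fact B.1, the final region satisfies $\gamma(\mathcal K)\le(1-1/e)^N$.

We next bound $\gamma(\mathcal K)$ from below. Define

$$\nu=\mathcal N\big(x^*,\ \tau^2\lambda B_{T+1}^{-1}\big).$$

Since $B_{T+1}\succeq B_t$, the variance of $\langle g,u\rangle$ for $u\sim\nu$ is at most

$$\tau^2\lambda\|g\|_{B_t^{-1}}^2=\frac{k\Delta}{4\log(2T)}\|g\|_{B_t^{-1}}^2.$$

By (B.1) and the Gaussian tail bound, each cut removes $\nu$-mass at most $1/(2T)$. Hence $\nu(\mathcal K)\ge1/2$.

Strong convexity gives $\|x_0-x^*\|^2\le2\Delta/\sigma$. Using also $\lambda B_{T+1}^{-1}\preceq I$ and Lemma B.2, we find

$$\begin{aligned}
\mathrm{KL}(\nu\,\|\,\gamma)&=\frac12\Big(\frac{\|x_0-x^*\|^2}{\tau^2}+\operatorname{tr}(\lambda B_{T+1}^{-1})-d+\log\det(B_{T+1}/\lambda)\Big)\\
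&\le4k\log(2T)+0.026\,T.
\end{aligned}$$

On the other hand, data processing for the event $\mathcal K$ gives

$$\mathrm{KL}(\nu\,\|\,\gamma)\ge\nu(\mathcal K)\log\frac1{\gamma(\mathcal K)}-\log2\ge0.229\,N-\log2.$$

Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 5.1.* Each round costs $O(nS)$ calls, and $S=O(\log(2nk))$. This gives the stated count. Choose $c$ large enough that

$$640Sk\le0.08\,T\qquad\text{and}\qquad4k+18k\log(2T)+4\le0.08\,T.$$

There are at most $4k$ descents, since each lowers $F$ by at least $\Delta/(4k)$. If the output has error greater than $\Delta/2$, Lemma B.3 therefore forces at least $0.8\,T$ rejected rounds. By Lemma B.2, the expected number of rejected rounds is at most $0.1\,T$. Markov's inequality bounds the failure probability by $1/8$.

For the last claim, use the values $\Delta,\Delta/2,\dots,\Delta/2^{J-1}$ in turn. Run the algorithm $\lceil\log_8(J/\alpha)\rceil$ times with each value, always starting from the latest output. Since $F$ never increases, each value fails with probability at most $\alpha/J$, given that the earlier ones succeeded. ∎

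## C Lower Bound Analysis for Section 6

*Proof of Theorem 6.1.* Let $K=\lfloor k/8\rfloor$ and $\omega=4\sigma K^2$. Since $k\ge16$, we have $K-1\ge k/24$.

**The instance.** Choose distinct standard basis vectors $u_1,\dots,u_K$ of $\mathbb R^d$ uniformly at random, and write $x_j=\langle u_j,x\rangle$. Define the *links*

$$a_0=\sqrt2\,u_1,\qquad a_j=u_j+u_{j+1}\ \ (1\le j<K),\qquad a_K=\sqrt2\,u_K.$$

They satisfy

$$\sum_{j=0}^K\langle a_j,x\rangle^2=4\sum_{j=1}^Kx_j^2-\sum_{j=1}^{K-1}(x_j-x_{j+1})^2\le4\|x\|^2.\tag{C.1}$$

Split the links into consecutive blocks of size $\lceil n/2\rceil$, where the last block may be shorter. Independently in each block, give the links distinct, uniformly random *owners* $o(j)\in[n]$. Each index owns at most $\lceil k/n\rceil$ links. Given the earlier owners, $o(j)$ is uniform on at least $n/2$ indices.

For a small $\rho>0$, let $q(t)=\frac12\max\{|t|-2\rho,0\}^2$ and

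$$f_i(x)=\Big(\frac\sigma2+2\omega\Big)\|x\|^2-x_1-n\omega\sum_{j:\,o(j)=i}q(\langle a_j,x\rangle).$$

**The parameters.** The function $q$ is convex and 1-smooth, so (C.1) shows that $f$ is $\sigma$-strongly convex.

Let $\phi_i$ consist of the first two terms of $f_i$, and let $h_i$ be the last. Then $\phi_i$ is convex with smoothness $\sigma+4\omega\le L$, and $h_i$ is concave. So $f_i$ is $L$-upper smooth.

By (C.1), Definition 3.1 holds with $M_i=4n\omega\Pi_i$, where $\Pi_i$ projects onto the span of the links owned by $i$. Each $\Pi_i$ is dominated by the projection onto the coordinates of those links. Each coordinate occurs in at most two links, so $\sum_i\Pi_i\preceq2I$. Hence

$$\|W\|\le8L\omega+32n\omega^2\le\big(\tfrac12+\tfrac18\big)n\sigma^2k^4.$$

Since $W$ has rank at most $K$, items 1–3 follow.

**The objective gap.** Using $q(t)\le t^2/2$ and (C.1), we have

$$f(x)\ge\frac\omega{2K}(x_1-x_K)^2-x_1\ge-\frac1{8\sigma K}-|x_K|.$$

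At the point $\frac1{\sigma K}\sum_ju_j$, the value of $f$ tends to $-\frac1{2\sigma K}$ as $\rho\to0$. Fix $\rho$, independently of $d$, so small that

$$f(x^*)\le-\frac1{3\sigma K},\qquad\text{and}\qquad f(x)\ge-\frac1{6\sigma K}\ \text{ whenever }|x_K|\le\rho.$$

Since $f(0)=0$, every point with $|x_K|\le\rho$ satisfies the inequality in item 4.

**An ideal run.** Fix the random seed of the algorithm. Keep a counter $b$, initially 1, and call $u_1,\dots,u_b$ *exposed*. On a query $(i,x)$, first increase $b$ by one if $i=o(b)$. Then answer using $f_i$ with all links $j\ge b$ deleted. Stop if $b$ reaches $K$.

When the counter takes a new value $b<K$, the owner $o(b)$ is conditionally uniform on at least $n/2$ indices. The answers do not depend on it until it is queried. So the wait for the next increase is *short*, meaning at most $n/4$ queries, with probability at most $1/2$.

The budget is $nk/400\le n(K-1)/16$. Reaching $K$ within it requires at least $\frac34(K-1)$ short waits. By Markov's inequality, this has probability at most $2/3$.

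**The true run.** In the ideal run, given the past, each unexposed $u_j$ is uniform on at least $d-K$ basis vectors. A point of norm at most $R$ has at most $R^2/\rho^2$ coordinates exceeding $\rho$ in absolute value. Take $d$ large and apply a union bound. With probability at least $11/12$, every query and the output have $|x_j|\le\rho$ for all $j$ that are unexposed when the point is chosen.

On this event, every deleted link owned by the queried summand involves only such coordinates. It therefore contributes zero value and zero gradient, and the true run agrees with the ideal one.

With probability at least $\frac13-\frac1{12}=\frac14$, the two runs agree, $u_K$ is never exposed, and the output has $|x_K|\le\rho$. This proves item 4. ∎

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[2] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

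[3] Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *ICML*, 2016.

[4] S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.

[5] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

[6] D. Garber and E. Hazan. Fast and simple PCA via convex optimization. arXiv preprint, 2015.

[7] R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

[8] A. Gonen, F. Orabona and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. *ICML*, 2016.

[9] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. *NeurIPS*, 2023.

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

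[11] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

[12] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[13] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[16] Y. Peng, Z. Tang and W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

[17] S. Shalev-Shwartz. SDCA without duality. arXiv preprint, 2015.

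[18] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[20] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[21] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
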